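# Correlogram estimation in the presence of an arbitrary bounded trend

Claude

*Autonomous unpublished manuscript*

Spatial dependence is usually separated from an unknown trend by assuming that the trend is smooth or has few jumps. We determine when such assumptions can be dropped without losing the parametric rate. The errors form a short-memory linear random field, observed once at $n$ sites of a $d$-dimensional lattice. The filter and the innovation law are unknown, and the innovations satisfy $E\exp(|Z|^\beta)<\infty$ for some $\beta>1$. The trend is any bounded array, with one free parameter per observation. We prove that the correlogram can be estimated at the rate $n^{-1/2}$, for every prescribed bound on the trend, if and only if no compactly supported law has a moment generating function vanishing at all complex zeros of that of the innovations. This condition holds, for example, for every finite normal mixture with unequal variances. Every non-Gaussian law in our class admits the same rate when the bound is small enough, and also under every bounded Riemann integrable trend surface. For Gaussian innovations, no estimator converges faster than $1/\log n$ uniformly over bounded trends.

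Keywords and phrases: Entire function, Identifiability, Incidental parameters, Linear random field, Non-Gaussian errors, Variogram.

## 1. INTRODUCTION

This paper asks how much must be known about a trend before the dependence of the errors around it can be estimated. Consider the model

$$y_t=\mu_t+\epsilon_t,\qquad \epsilon_t=\sum_{j\in\mathbb Z^d}\psi_jZ_{t-j},\qquad t\in\Lambda=\{1,\dots,N\}^d,\tag{1}$$

where $n=N^d$, the innovations $Z_t$ are independent with a common unknown law $F$, and $\psi$ is an unknown filter. Our target is the correlogram $\rho(h)=\operatorname{corr}(\epsilon_t,\epsilon_{t+h})$, that is, the variogram up to its sill. Nonparametric regression corresponds to $\mu_t=g(t/N)$. It is a familiar warning in spatial statistics that the division of a field into trend and correlated error is not unique [7].

Two responses can be found in the literature. The first is to restrict the trend. Hall and Van Keilegom [11] take it to be smooth and use differences. Bliznyuk, Carroll, Genton and Wang [2] regress its contribution out of the variogram in any dimension, and they point out that a highly variable trend may be only weakly identifiable from the errors. Jumps are allowed in [6, 20]. For Gaussian errors on a lattice, even the error variance cannot be estimated faster than $n^{-2\alpha/d}$ under a trend of Hölder smoothness $\alpha$, so the parametric rate requires $\alpha\ge d/4$ [5]. See [1, 8] for random designs and [21] for the limits of quadratic estimators under unrestricted means.

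The second response, developed for other models, is to use estimating equations that are insensitive to the nuisance function up to a high order. Such equations are available under non-Gaussian noise [13, 16] or under a parametric likelihood [4]. For any fixed order, these results give the parametric rate when the nuisance function can be estimated at a polynomial rate.

We assume only that $|\mu_t|\le L$, so the trend cannot be estimated at all. Our starting point is the identity

$$E\Big(n^{-1}\sum_te^{\zeta y_t}\Big)=\Big(n^{-1}\sum_te^{\zeta\mu_t}\Big)\prod_jM(\psi_j\zeta),\qquad M(\zeta)=Ee^{\zeta Z},\quad\zeta\in\mathbb C.\tag{2}$$

A trend can add zeros to this function, but it cannot move or remove the zeros due to the errors. We show that one such zero reveals the whole filter up to scale and shift, provided that the trend does not share it.

This suggests a *confounding radius* $L^*(F)$: the infimum of those $L$ for which some law on $[-L,L]$ has a moment generating function vanishing at every zero of $M$. Our main result, Theorem 4, holds for short-memory filters and light-tailed innovations. It states that the rate $n^{-1/2}$ is

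$$\text{attainable if }L<\tfrac12\|\psi\|_\infty L^*(F),\qquad\text{unattainable if }L>\|\psi\|_1L^*(F).$$

The radius is zero only for the Gaussian law. It is infinite for a normal law contaminated by any fraction of a normal law with another variance. In the latter case the correlogram is estimable at the parametric rate whatever the bounded trend may be.

Several ingredients have precedents. Identification through non-Gaussianity goes back to Reiersøl [19]. Filters have been recovered from higher-order spectra [15] and from ratios of cumulants [10], and mixing matrices from derivatives of the log characteristic function away from the origin [22]. Zeros of entire transforms are used to separate convolution factors in imaging [14], and by Gassiat, Le Corff and Lehéricy [9] to identify the law of a signal observed in unknown noise with independent components. To our knowledge, neither the parametric rate under an arbitrary bounded trend nor the criterion $L^*(F)$ has appeared before.

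Section 2 constructs the estimators and gives their rates. Section 3 contains the lower bounds and the characterization. Section 4 treats examples, and Section 5 discusses the scope of the results. The longer proofs are in the Appendix.

## 2. TREND-FREE CORRELOGRAM ESTIMATOR

### 2.1 Model and assumptions

A filter is a real summable array on $\mathbb Z^d$. We write $*$ for convolution, $|j|$ for the maximum norm of $j$, $\delta_j$ for the unit mass at $j$, and $e_1$ for the first coordinate vector. We assume

A1: $EZ=0$, $EZ^2=1$, and $E\exp(|Z|^\beta)<\infty$ for some $\beta>1$.

A2: $\psi\ne0$ and $\|\psi\|_*=\sum_j(1+|j|)^d|\psi_j|<\infty$.

Assumption A1 covers all standardized sub-Gaussian laws. Assumption A2 requires neither causality nor invertibility. It covers stationary ARMA series and the symmetric square root of the exponential covariance used in [2].

For a filter $r\neq0$, let
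$$\rho[r](h)=\sum_jr_jr_{j+h}\Big/\sum_jr_j^2,$$
and put $\rho[0]=\delta_0$. This is always a valid correlogram, and it is unchanged when $r$ is shifted or rescaled. The target is $\rho[\psi]$. We measure errors in the norm $\|x\|=\sum_h2^{-|h|}|x(h)|$, which controls every fixed lag.

Throughout, $F$ and $\psi$ are fixed. The $n$th data set is generated with a filter $\psi^{(n)}$ such that $\|\psi^{(n)}-\psi\|_*\to0$, and with a deterministic trend that may change arbitrarily with $n$. We write $\rho_n=\rho[\psi^{(n)}]$. A bound in probability that holds along all such sequences is uniform in the trend and locally uniform in the filter.

Let $\mathcal P_L$ be the set of probability laws on $[-L,L]$, let $M_\nu(\zeta)=\int e^{\zeta x}\nu(dx)$, and let $\mathcal Z=\{\zeta\in\mathbb C:M(\zeta)=0\}$. Define

$$L^*(F)=\inf\{L\ge0:\text{ some }\nu\in\mathcal P_L\text{ has }M_\nu=0\text{ on }\mathcal Z\},\qquad\inf\emptyset=\infty.\tag{3}$$

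By A1 and Young's inequality, $M$ is an entire function of finite order. We use the following theorem of Marcinkiewicz [17]: an entire function of finite order greater than two is not a characteristic function if the exponent of convergence of its zeros is less than its order. It implies that

$$L^*(F)=0\iff\mathcal Z=\emptyset\iff F\text{ is Gaussian}.\tag{4}$$

Indeed, if $\mathcal Z$ is empty, Hadamard's factorization theorem [3] gives $M=e^Q$ for a polynomial $Q$, whose degree is then at most two. If $\zeta\in\mathcal Z$, then $\operatorname{Re}M_\nu(\zeta)>0$ for all $\nu\in\mathcal P_L$ when $L|\operatorname{Im}\zeta|<\pi/2$, so $L^*(F)>0$. The other implications are immediate.

### 2.2 Recovering the filter from one zero

Choose a filter $w$ with $\|w\|_1\le1$. Put $J=\lfloor N^{1/2}\rfloor$, and let $\operatorname{av}$ denote the average over $t\in\mathcal S=\{J+1,\dots,N-J\}^d$. For $|j|\le J$, define

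$$W_t=\sum_{|i|\le J}w_iy_{t-i},\qquad\widehat M(\zeta)=\operatorname{av}e^{\zeta W_t},\qquad\widehat U_j(\zeta)=\operatorname{av}y_{t+j}e^{\zeta W_t}.$$

We can write $W_t=m_t+\sum_lb^{(n)}_lZ_{t-l}$, where $m_t=EW_t$ and $b^{(n)}\to b=w*\psi$ in $\ell^1$. Let $\nu_n$ be the empirical law of the $m_t$, $t\in\mathcal S$. If $\max_t|\mu_t|\le L$, then $\nu_n\in\mathcal P_L$. Independence of the innovations gives

$$E\widehat M(\zeta)=M_{\nu_n}(\zeta)K_n(\zeta),\qquad K_n(\zeta)=\prod_lM(b_l^{(n)}\zeta),\tag{5}$$

$$\frac{E\widehat U_j(\zeta)}{E\widehat M(\zeta)}=\frac{\operatorname{av}\mu_{t+j}e^{\zeta m_t}}{M_{\nu_n}(\zeta)}+\sum_l\psi^{(n)}_{l+j}\frac{M'}{M}(b_l^{(n)}\zeta).\tag{6}$$

Like the expected squared differences in [2], the ratio (6) is the sum of a trend term and a dependence term. Suppose that at some point $M_{\nu_n}$ does not vanish and exactly one factor of $K_n$ does, say the $l$th, with multiplicity $k$. The trend term is analytic there, so the residue of (6) is

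$$k\,\psi^{(n)}_{l+j}\big/b^{(n)}_l.\tag{7}$$

As a function of $j$, this is the filter up to scale and shift. It does not involve the trend.

For each zero $z$ of $\widehat M$ we therefore define

$$\widehat r_j(z)=\operatorname{Re}\sum_{z'}\operatorname{Res}_{z'}\big(\widehat U_j/\widehat M\big),\qquad\widehat\rho_z=\rho[\widehat r(z)],\tag{8}$$

with $\widehat r_j(z)=0$ for $|j|>J$. The sum is over the distinct zeros $z'$ of $\widehat M$ with $|z'-z|\le1/\log n$. It reunites a multiple zero that sampling error has split. When $z$ is simple and is the only term, $\widehat r_j(z)$ is the real part of
$$\sum_ty_{t+j}e^{zW_t}\Big/\sum_tW_te^{zW_t},$$
the regression coefficient of $y_{t+j}$ on $W_t$ with the complex instrument $e^{zW_t}$.

### 2.3 Justification of the single-zero estimator

Say that $w$ *separates up to radius $R$* if $b=w*\psi\ne0$ and, at each $|\zeta|\le R$, at most one of the factors $M(b_l\zeta)$ vanishes.

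**Proposition 1.** *Assume A1, A2 and $\max_t|\mu_t|\le L$. Let $w$ separate up to radius $R$, and let $\kappa>0$. Then*
$$\max\big\{\|\widehat\rho_z-\rho_n\|:\widehat M(z)=0,\ |z|\le R,\ |M_{\nu_n}(z)|\ge\kappa\big\}=O_p(n^{-1/2}).$$

Here and below, a maximum over the empty set is zero. The proof is in Appendix A.2. A separating filter can be obtained without knowing $F$ or $\psi$ by drawing it at random.

**Lemma 1.** *Assume A1 and A2. Let $v$ be a random filter with $\|v\|_1\le1$ whose coefficients are independent and have continuous distributions. Let $w=v$ or $w=v*(\delta_0-\delta_{e_1})/2$. With probability one, $w$ separates up to every radius and the numbers $|b_l|$ are distinct.*

*Proof.* In both cases $b=v*\psi'$ for a fixed nonzero filter $\psi'$. Failure implies $b_l=cb_{l'}$ for some $l\ne l'$ and some $c$ that is $\pm1$ or a ratio of two points of $\mathcal Z$. There are countably many such equations, each of the form $\sum_jv_j(\psi'_{l-j}-c\psi'_{l'-j})=0$. If all its coefficients vanished, $\psi'$ would be a two-sided geometric sequence along each line in the direction $l-l'$. This is impossible for a nonzero summable array. Each equation therefore has probability zero. ∎

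### 2.4 Aggregating the zeros under an arbitrary trend

Proposition 1 cannot be used directly, because $\nu_n$ is unknown. Any given zero of $\widehat M$ might be due to the trend and might indicate a false correlogram. We therefore use more zeros than any two admissible trends could account for. Given the bound $L$, the procedure is as follows.

1. Let $\widehat{\mathcal Z}_R$ be the set of zeros of $\widehat M$ with $|z|\le R$. Find the smallest positive integer $R=\widehat R$ such that
$$\min_{\lambda\in\mathcal P_{2L}}\ \max_{z\in\widehat{\mathcal Z}_R}|M_\lambda(z)|\ge1/R.\tag{9}$$
If there is none, set $\widehat\rho=\delta_0$ and stop.
2. For each $\lambda\in\mathcal P_L$, form the set of zeros that $\lambda$ does not explain,
$$\mathcal A(\lambda)=\{z\in\widehat{\mathcal Z}_{\widehat R}:|M_\lambda(z)|\ge e^{-L\widehat R}/\widehat R\}.$$
3. Among these finitely many sets, choose one for which $\{\widehat\rho_z:z\in\mathcal A(\lambda)\}$ has the smallest diameter in $\|\cdot\|$. Let $\widehat\rho$ be the average of $\widehat\rho_z$ over that set.

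Any two of the sets $\mathcal A(\lambda)$ and $\mathcal A(\lambda')$ intersect, and in particular none is empty. To see this, apply (9) to $\lambda*\lambda'$. This gives a zero at which $|M_\lambda M_{\lambda'}|\ge1/\widehat R$, while each factor is at most $e^{L\widehat R}$ in modulus.

**Theorem 1.** *Assume A1 and A2, let $w$ separate up to every radius, and suppose that*
$$2L<\|w*\psi\|_\infty L^*(F).\tag{10}$$
*Then $\|\widehat\rho-\rho_n\|=O_p(n^{-1/2})$ for every sequence of trends with $\max_t|\mu_t|\le L$.*

The proof is in Appendix A.3. The estimator uses only the data, $w$ and $L$. When $L^*(F)=\infty$, condition (10) holds for every $L$, so any finite upper bound on the trend will do.

### 2.5 Trend surfaces without smoothness

In the regression model $\mu_t=g(t/N)$, differencing makes the trend small at most sites, although perhaps arbitrarily slowly. The zero nearest the origin then suffices, and no bound on the trend needs to be known.

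**Theorem 2.** *Assume A1 and A2, and let $F$ be non-Gaussian. Suppose that $\sum_jw_j=0$ and that $w*\psi$ has a unique coefficient of largest modulus. Suppose also that the trends are uniformly bounded and that*
$$n^{-1}\sum_{s,t\in\Lambda:\,|s-t|=1}|\mu_s-\mu_t|\to0.\tag{11}$$
*If $\widehat z$ is a zero of $\widehat M$ of smallest modulus, then $\|\widehat\rho_{\widehat z}-\rho_n\|=O_p(n^{-1/2})$.*

The proof is in Appendix A.4. Condition (11) holds for every bounded Riemann integrable $g$ on $[0,1]^d$, by dominated convergence, because such a function is continuous almost everywhere. The rate depends neither on the modulus of continuity of $g$ nor on its jumps.

The second filter in Lemma 1 almost surely meets the conditions on $w$. If $\psi$ has a nonnegative Fourier transform, one can instead take $w=(2\delta_0-\delta_{e_1}-\delta_{-e_1})/4$. Then $b$ has a nonnegative, nonzero Fourier transform, and so $|b_l|<b_0$ for $l\ne0$.

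## 3. LIMITS OF ESTIMATION

### 3.1 Trends above the confounding radius

A trend that shares all the zeros of $M$ defeats the estimators of Section 2. The next theorem shows that it defeats every estimator, even when $F$ is known.

**Theorem 3.** *Assume A1, A2 and $L>\|\psi\|_1L^*(F)$. Let $\psi^{(n)}=\psi+\psi*a^{(n)}$, where $\|n^{1/2}a^{(n)}-a\|_*\to0$ for a filter $a$ with $\|a\|_*<\infty$ and $a_0=0$. Then there are random trends $\mu^0$ and $\mu^1$, depending on $n$, bounded by $L$ and independent of the innovations, such that the total variation distance between the laws of the data under $(\psi,\mu^0)$ and $(\psi^{(n)},\mu^1)$ tends to zero.*

The proof is in Appendix A.5. Perturbations of this kind do change the correlogram. There is a $c>0$ such that, for all small $\tau>0$,

$$\|\rho[\psi+\tau\psi*\delta_{e_1}]-\rho[\psi]\|\ge c\tau.\tag{12}$$

Indeed, let $\Psi$ be the Fourier transform of $\psi$. The derivative of the normalized spectral density at $\tau=0$ is a positive multiple of $|\Psi(\omega)|^2\{\cos\omega_1-\rho[\psi](e_1)\}$, which is not identically zero.

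### 3.2 Gaussian innovations

**Proposition 2.** *Assume A2, let $F$ be standard Gaussian, and let $L_n>0$ be a bounded sequence. There are a constant $c>0$ and two sequences of filters converging to $\psi$ such that every estimator $\widetilde\rho$ satisfies*
$$\liminf_n\ \sup P\big(\|\widetilde\rho-\rho_n\|\ge cL_n^2/\log n\big)\ge1/2,$$
*where the supremum is over the two filters and all trends bounded by $L_n$.*

*Proof.* Put $\tau=L_n^2/(16\|\psi\|_2^2\log n)$. We have
$$|1+\tau e^{i\omega_1}|^2=(1-\tau)^2+\tau|1+e^{i\omega_1}|^2.$$
Hence the field with filter $\psi+\tau\psi*\delta_{e_1}$ and no trend has the same law as the field with filter $(1-\tau)\psi$ plus an independent Gaussian trend. That trend has variance at most $L_n^2/(4\log n)$, so it exceeds $L_n$ in modulus somewhere on $\Lambda$ with probability at most $2/n$. Conditioning it on the complementary event gives two admissible models at total variation distance at most $2/n$. The claim follows from (12). ∎

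Logarithmic rates of this kind are familiar from deconvolution with an unknown Gaussian variance [18]. The choice $L_n=1/\log n$ shows that no estimator satisfies the conclusion of Theorem 2 for Gaussian innovations.

### 3.3 Characterization of the parametric rate

Call the correlogram *root-$n$ estimable at size $L$* if some estimator $\widetilde\rho$ satisfies $\|\widetilde\rho-\rho_n\|=O_p(n^{-1/2})$ for all $\psi^{(n)}\to\psi$ and all trends bounded by $L$. The estimator may be randomized and may depend on $F$, $\psi$ and $L$.

**Theorem 4.** *Assume A1 and A2. The correlogram is root-$n$ estimable at size $L$ if $L<\|\psi\|_\infty L^*(F)/2$, and it is not if $L>\|\psi\|_1L^*(F)$. In particular:*

*(i) it is root-$n$ estimable at every finite size if and only if $L^*(F)=\infty$;*

*(ii) it is root-$n$ estimable at some positive size if and only if $F$ is not Gaussian.*

*Proof.* Lemma 1 provides separating filters arbitrarily close to $\delta_0$ in $\ell^1$, so the positive claim follows from Theorem 1.

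For the negative claim, apply Theorem 3 with $a^{(n)}=Hn^{-1/2}\delta_{e_1}$. The total variation distance tends to zero for every fixed $H$, and hence also for some $H_n\to\infty$ with $H_n=o(n^{1/2})$. By (12), the two correlograms are at least $cH_nn^{-1/2}$ apart. An estimator with error $O_p(n^{-1/2})$ uniformly in the trend would thus distinguish the two models with error probabilities tending to zero, which is a contradiction. Statements (i) and (ii) follow, the latter by (4). ∎

## 4. EXAMPLES OF INNOVATION LAWS

If $Z$ is the sum of a variable bounded by $L$ and an independent, possibly degenerate, Gaussian variable, then $L^*(F)\le L$. The next proposition gives a partial converse and two families with infinite radius.

**Proposition 3.** *Assume A1. If the zeros of $M$ have bounded multiplicities and $L^*(F)<\infty$, then $M(\zeta)=e^{c\zeta^2}H(\zeta)$ for a constant $c$ and an entire function $H$ of order at most one. Moreover, $L^*(F)=\infty$ in each of the following cases:*

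*(i) $F$ is a finite normal mixture whose component variances are not all equal;*

*(ii) $F$ has density $e^{-P}$ for a polynomial $P$ of degree $k\ge4$.*

*Proof.* For $\nu\in\mathcal P_L$ we have $M_\nu(0)=1$ and $|M_\nu(\zeta)|\le e^{L|\zeta|}$. By Jensen's formula, $M_\nu$ has $O(R)$ zeros in the disc of radius $R$. Under the first hypothesis the same is true of $M$, counting multiplicities. Hadamard's theorem then writes $M$ as $e^Q$ times a function of order at most one, and Marcinkiewicz's theorem gives $\deg Q\le2$.

In both cases (i) and (ii), $M$ satisfies a linear differential equation with polynomial coefficients. In (i), all derivatives of $M$ lie in the span, over the rational functions, of the finitely many component transforms. In (ii), integration by parts gives $P'(d/d\zeta)M=\zeta M$. Away from the finitely many roots of the leading coefficient, a zero of $M$ has multiplicity less than the order of the equation. The multiplicities are therefore bounded, and it remains to exclude the form $e^{c\zeta^2}H$.

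In (i), growth along the real axis would force $\operatorname{Re}c\ge\sigma_{\max}^2/2$. Along the imaginary axis, $M(ix)\exp(\sigma_{\min}^2x^2/2)$ is a nonzero trigonometric polynomial plus $o(1)$, which would force $\operatorname{Re}c\le\sigma^2_{\min}/2$. These inequalities are incompatible.

In (ii), $\log M(x)\asymp|x|^{k/(k-1)}$ for large real $|x|$, and $|M(\zeta)|\le M(\operatorname{Re}\zeta)$. The order of $M$ is thus strictly between one and two, whereas $e^{c\zeta^2}H$ has order two or at most one. ∎

The laws in (i) are weakly dense among standardized laws. For the contaminated normal law $(1-p)N(0,\sigma_1^2)+pN(0,\sigma_2^2)$, the zeros are explicit:
$$\zeta^2=\frac{2}{\sigma_2^2-\sigma_1^2}\Big\{\log\frac{1-p}{p}+(2k+1)\pi i\Big\},\qquad k\in\mathbb Z.$$
A disc of radius $R$ contains on the order of $R^2$ of them, while a bounded trend can supply only $O(R)$.

## 5. DISCUSSION AND EXTENSIONS

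For linear fields satisfying A1 and A2, smoothness of the trend is needed for the parametric rate only when the innovations are Gaussian. For any other law, the size of trend that can be tolerated with no further structure is determined, up to factors depending on the filter, by the zeros of $M$.

The results carry over to parametric models such as those of [2]. If $\|\theta-\theta'\|_2\le C\|\rho_\theta-\rho_{\theta'}\|$, a minimum distance fit to our estimators has error $O_p(n^{-1/2})$. Conversely, consider a model $\sigma\psi(\theta)$ in which $\psi(\theta)$ is differentiable in $\|\cdot\|_*$ and has a convolution inverse of finite norm. Every perturbation $\theta+hn^{-1/2}$ then has the form required in Theorem 3, once $\sigma$ is adjusted to make $a_0=0$. Such a parametric model therefore does not remove the obstruction.

Theorems 1 and 2 remain true if an independent Gaussian linear field with a fixed, unknown, summable filter is added to (1), for instance a nugget. It multiplies $K_n$ by a convergent zero-free factor and adds a linear function of $\zeta$ to (6), and the proofs are otherwise unchanged. The target is then the correlogram of the non-Gaussian component.

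The sill is not identifiable when $F$ is unknown and the trend is arbitrary. If $\xi$ is a centered, independent and identically distributed field with a small enough bound, then $\psi*\xi$ can be counted either as trend or as error.

Several limitations remain. We assume a linear field on a complete lattice, and A1 excludes exponential and heavier tails. When $0<L^*(F)<\infty$, the critical size is located only within a factor of $2\|\psi\|_1/\|\psi\|_\infty$. The constants in our upper bounds depend on $F$, $\psi$, $w$ and $L$, and they may be very large when the zeros are far from the origin. We have proved rates rather than limit distributions, and we make no claim about finite-sample performance.

## APPENDIX A

Constants $c,C>0$ do not depend on $n$ or on the trend, and they may change from line to line.

### A.1 A moment bound

For a fixed $R$, put
$$\Delta=\sup_{|\zeta|\le R+1}|\widehat M-E\widehat M|,\qquad\Delta_j=\sup_{|\zeta|\le R+1}|\widehat U_j-E\widehat U_j|.$$
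We claim that, for uniformly bounded trends,

$$E\Delta^2+\max_{|j|\le J}E\Delta_j^2\le C/n.\tag{13}$$

By Cauchy's formula, it suffices to bound the variances uniformly on $|\zeta|=R+2$. Jensen's inequality gives
$$Ee^{x|W_t|}\le e^{xL}E\exp(x\|b^{(n)}\|_1|Z|),\qquad x>0,$$
and every moment of $y_t$ is likewise bounded.

Replace one innovation $Z_s$ by an independent copy. By the mean value inequality and Hölder's inequality, $y_{t+j}e^{\zeta W_t}$ changes in $L^2$ by at most $C\gamma_{t-s}$, where $\gamma_l=|\psi^{(n)}_{l+j}|+|b^{(n)}_l|$. The Efron–Stein inequality and Young's convolution inequality give
$$\operatorname{var}\widehat U_j(\zeta)\le\frac{C}{|\mathcal S|^2}\sum_s\Big(\sum_{t\in\mathcal S}\gamma_{t-s}\Big)^2\le\frac{C\|\gamma\|_1^2}{|\mathcal S|}\le\frac Cn.$$
The same argument applies to $\widehat M$, which proves (13).

These bounds also show that $E\widehat U_j$ is bounded on compact sets, uniformly in $j$, and that $K_n\to K$ locally uniformly, where $K(\zeta)=\prod_lM(b_l\zeta)$. The products converge absolutely, so they vanish only where a factor does.

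### A.2 Proof of Proposition 1

*Step 1: the zeros of $K_n$.* Let $z_1,\dots,z_p$ be the distinct zeros of $K$ with $|z_i|\le R$, and let $k_i$ be their multiplicities. By separation, exactly one factor vanishes at $z_i$. Call its index $l_i$.

Choose disjoint closed discs $D_i$ centered at $z_i$, of radius less than one, that contain no other zero of $K$. Take them so small that every $M_\nu$ with $\nu\in\mathcal P_L$ varies by at most $\kappa/2$ on each of them.

By Hurwitz's theorem, for large $n$ the function $K_n$ has exactly $k_i$ zeros in $D_i$. The factor $l_i$ accounts for all of them, at the single point $z_{i,n}=z_ib_{l_i}/b^{(n)}_{l_i}$, which tends to $z_i$. The quotient $K_n(\zeta)/(\zeta-z_{i,n})^{k_i}$ converges uniformly on $\partial D_i$, and hence on $D_i$, to a function without zeros. Therefore

$$|K_n(\zeta)|\ge c|\zeta-z_{i,n}|^{k_i}\ \text{ on }D_i,\qquad|K_n(\zeta)|\ge c\ \text{ on }\{|\zeta|\le R\}\setminus\textstyle\bigcup_iD_i.\tag{14}$$

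*Step 2: the residues.* We work on the event $\Delta\le n^{-1/4}$, whose probability tends to one, and take $n$ large. Let $z$ be a zero as in the proposition. By (5), $|K_n(z)|\le\Delta/\kappa$, so $z$ lies in some $D_i$. On that disc, $|M_{\nu_n}|\ge\kappa/2$.

By (5) and (14), all zeros of $\widehat M$ in $D_i$ lie within $Cn^{-1/(4k_i)}$ of $z_{i,n}$. They are thus exactly the zeros summed over in (8), and $\widehat r_j(z)$ is the real part of the contour integral of $\widehat U_j/\widehat M$ around $\partial D_i$, divided by $2\pi\sqrt{-1}$.

On $\partial D_i$, both $|E\widehat M|$ and $|\widehat M|$ are bounded below. Replacing the integrand by (6) therefore changes the integral by at most $C(\Delta+\Delta_j)$. By (7),

$$|\widehat r_j(z)-r_j|\le C(\Delta+\Delta_j)\quad(|j|\le J),\qquad r_j=k_i\psi^{(n)}_{l_i+j}/b^{(n)}_{l_i}.\tag{15}$$

*Step 3: the correlogram.* We have $\rho[r]=\rho_n$, $\|r\|_*\le C$ and $\|r\|_2\ge c$. Let $x_j=C(\Delta+\Delta_j)$ for $|j|\le J$ and $x_j=|r_j|$ otherwise, so that $|\widehat r_j-r_j|\le x_j$ for all $j$. Since $J^d\asymp n^{1/2}$, (13) gives
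$$\sup_jEx_j\le Cn^{-1/2},\qquad E\|x\|_2^2\le C(J^d/n+J^{-2d})\le Cn^{-1/2}.$$
For every $h$,
$$\Big|\sum_j\widehat r_j\widehat r_{j+h}-\sum_jr_jr_{j+h}\Big|\le\sum_j(|r_{j+h}|+|r_{j-h}|)x_j+\|x\|_2^2.$$
The right side has expectation at most $Cn^{-1/2}$, uniformly in $h$. Sum with the weights $2^{-|h|}$, and use $h=0$ to control the normalization. This bounds $\|\widehat\rho_z-\rho_n\|$ by an $O_p(n^{-1/2})$ variable that depends on $z$ only through $i$. There are only $p$ discs, so the proof is complete. ∎

### A.3 Proof of Theorem 1

We first show that $\widehat R$ is bounded with probability tending to one. Choose $l$ with $|b_l|=\|b\|_\infty$. By (10), $2L/|b_l|<L^*(F)$. Hence no $M_\lambda$ with $\lambda\in\mathcal P_{2L}$ vanishes on all of $\mathcal Z/b_l$.

The set $\mathcal P_{2L}$ is weakly compact, and $\lambda\mapsto M_\lambda(z)$ is continuous. There are therefore points $z_1,\dots,z_p\in\mathcal Z/b_l$ and a constant $c_0>0$ such that
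$$\max_i|M_\lambda(z_i)|\ge2c_0\qquad\text{for all }\lambda\in\mathcal P_{2L}.$$
By equicontinuity, there is an $\eta>0$ such that the maximum remains at least $c_0$ when each $z_i$ is moved by at most $\eta$.

Every subsequence has a further subsequence along which $\nu_n$ converges weakly to some $\nu$. Along it, (5) and (13) give $\widehat M\to M_\nu K$ locally uniformly in probability. The limit equals one at the origin and vanishes at every $z_i$. By Hurwitz's theorem, $\widehat M$ has a zero within $\eta$ of every $z_i$ with probability tending to one. Since the subsequence was arbitrary, this holds along the whole sequence. Consequently $P(\widehat R\le R_0)\to1$ for any integer $R_0$ exceeding both $1/c_0$ and $\max_i|z_i|+\eta$.

Let $\mathcal E=\max\{\|\widehat\rho_z-\rho_n\|:z\in\mathcal A(\nu_n)\}$. Proposition 1, with $R=R_0$ and $\kappa=e^{-LR_0}/R_0$, gives $\mathcal E=O_p(n^{-1/2})$. The estimates indexed by $\mathcal A(\nu_n)$ have diameter at most $2\mathcal E$, so the same is true for the set chosen in Step 3 of the procedure. The two sets have a zero in common. Hence $\|\widehat\rho-\rho_n\|\le3\mathcal E$. ∎

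### A.4 Proof of Theorem 2

Write
$$m_t=\sum_{|j|\le J}w_j(\mu_{t-j}-\mu_t)+\mu_t\sum_{|j|\le J}w_j.$$
By (11), $\operatorname{av}|\mu_{t-j}-\mu_t|\to0$ for each fixed $j$. Dominated convergence and $\sum_jw_j=0$ give $\operatorname{av}|m_t|\to0$. The $m_t$ are bounded, so $M_{\nu_n}\to1$ locally uniformly, and $\widehat M\to K$ locally uniformly in probability.

By (4), $\mathcal Z$ is not empty. The smallest modulus of a zero of $K$ is $R_1=\min_{\zeta\in\mathcal Z}|\zeta|/\|b\|_\infty$. The largest coefficient of $b$ is unique and $b_l\to0$, so for some $R>R_1$ only one factor of $K$ has zeros in $|\zeta|\le R$. Thus $w$ separates up to radius $R$. By Hurwitz's theorem, with probability tending to one $\widehat z$ exists and $|\widehat z|\le R$. Proposition 1 with $\kappa=1/2$ completes the proof. ∎

### A.5 Proof of Theorem 3

*Step 1: a convolution identity.* Choose $L_0<L_1<L_2<L/\|\psi\|_1$ and $\nu\in\mathcal P_{L_0}$ such that $M_\nu=0$ on $\mathcal Z$. The poles of $M'/M$ are simple, so $G=M_\nu M'/M$ is entire.

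List the zeros $\zeta_k$ of $M$ with multiplicity, and take an integer $p$ greater than the order of $M$. Then $\sum_k|\zeta_k|^{-p}<\infty$. Logarithmic differentiation of the Hadamard product gives, for some polynomial $Q$,
$$G(\zeta)=Q(\zeta)M_\nu(\zeta)+\zeta^p\sum_k\zeta_k^{-p}\frac{M_\nu(\zeta)}{\zeta-\zeta_k}.$$
Each quotient in the sum has modulus at most $Ce^{L_0|\operatorname{Re}\zeta|}$. This is immediate when $|\zeta-\zeta_k|\ge1$. Otherwise it follows from $M_\nu(\zeta_k)=0$ and $|M_\nu'(\zeta)|\le L_0e^{L_0|\operatorname{Re}\zeta|}$. Hence
$$|G(\zeta)|\le C(1+|\zeta|)^Ce^{L_0|\operatorname{Re}\zeta|}.$$

The Paley–Wiener theorem [12, Theorem 7.3.1] states that an entire function is the two-sided Laplace transform of a smooth function supported in $[-L_1,L_1]$ exactly when it is $O\{(1+|\zeta|)^{-k}e^{L_1|\operatorname{Re}\zeta|}\}$ for every $k$. Let $\phi$ be a smooth probability density supported in $[L_0-L_1,L_1-L_0]$, and put $u_0=\nu*\phi$. Then $GM_\phi$ is the transform of a real smooth function $\chi$ supported in $[-L_1,L_1]$. The equation $M'M_{u_0}=M\,GM_\phi$ says that

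$$\{z\,F(dz)\}*u_0=F*\chi.\tag{16}$$

Also, $\int\chi=G(0)=0$.

*Step 2: a trend that can imitate the score.* Let $u_1$ be a smooth density that is supported in $[-L_2,L_2]$ and positive on $[-L_1,L_1]$. Fix $\eta\in(0,1)$. Constants $C$ below do not depend on $\eta$. Let $\xi$ be independent of $Z$ with density $u=(1-\eta)u_0+\eta u_1$, and let $T\in\{0,1\}$ indicate its mixture component. Put $\bar\xi=E\xi$ and $X=Z+\xi-\bar\xi$.

Let $f$ be the density of $X$, and put $\ell=-f'/f$ and $\alpha=-u'/u$. The inequality $(u')^2\le2\|u''\|_\infty u$ gives $E\alpha(\xi)^2\le C$. Since $\ell(X)=E\{\alpha(\xi)\mid X\}$, we obtain

$$EX=E\ell(X)=0,\qquad E\{X\ell(X)\}=1,\qquad E\big[(1+X^2)\{1+\ell(X)^2\}\big]\le C.\tag{17}$$

Choose a bounded function $\alpha_1$ with $E\alpha_1(\xi)=0$ and $E\{\alpha_1(\xi)-\alpha(\xi)\}^2\le\eta$. On $[-L_2,L_2]$, define
$$\alpha_2(x)=x-\bar\xi+(1-\eta)\chi(x)/u(x),$$
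where the ratio is zero outside $[-L_1,L_1]$. This function is bounded, and $E\alpha_2(\xi)=0$. Put $f_i(X)=E\{\alpha_i(\xi)\mid X\}$ for $i=1,2$.

By (16), $E\{(1-\eta)\chi(\xi)/u(\xi)\mid X\}=E\{Z(1-T)\mid X\}$. Hence $X-f_2(X)=E(ZT\mid X)$, and

$$E\{\ell(X)-f_1(X)\}^2\le\eta,\qquad E\{X-f_2(X)\}^2\le\eta.\tag{18}$$

*Step 3: linear maps of independent variables.* Let $\mathbf X$ be a finite vector of independent copies of $X$, and let $\Phi(x)=\prod_tf(x_t)^{1/2}$. For an invertible matrix $B$, the root density of $B^{-1}\mathbf X$ is $\Phi_B(x)=|\det B|^{1/2}\Phi(Bx)$.

By (17), the functions $\partial_t\Phi$ and $x_s\partial_t\Phi$ are square integrable. Approximation by smooth compactly supported functions then shows that $B\mapsto\Phi_B$ is continuously differentiable into $L^2$. Its derivative in the direction $VB$ is
$$-\tfrac12\Phi_B(x)S_V(Bx),\qquad S_V(x)=\sum_{t,s}V_{ts}\{\ell(x_t)x_s-1_{t=s}\}.$$
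Terms with different index sets $\{t,s\}$ are orthogonal, by (17). Thus $ES_V(\mathbf X)^2\le C\|V\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm and $C$ does not depend on the dimension. Total variation is at most the $L^2$ distance between root densities. Integrating along the segment from $I$ to $B$ therefore gives

$$\operatorname{TV}(B^{-1}\mathbf X,\mathbf X)\le C\|B-I\|_F\qquad\text{if }\|B-I\|_{\rm op}\le1/2.\tag{19}$$

*Step 4: cancellation on blocks.* Choose an integer $q$ such that $\sum_ja_j^2\min(1,d|j|/q)\le\eta$. Let $\Lambda^+$ be a cube containing $\Lambda$ with a margin of at least $N^{3/4}$, tiled by cubic blocks of side $q$, and such that $|\Lambda^+|/n\to1$.

Put $A=(a^{(n)}_{t-s})_{t,s\in\Lambda^+}$. Let $A'$ have entries $n^{-1/2}a_{t-s}$ when $t$ and $s$ lie in the same block, and zero otherwise. Both matrices have operator norm $O(n^{-1/2})$. At most a fraction $d|j|/q$ of the sites $t$ have $t-j$ outside their own block, so

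$$\limsup_n\|A-A'\|_F^2\le\eta.\tag{20}$$

Let $\xi_t$, $t\in\Lambda^+$, be independent with density $u$. Let $\widetilde\xi$ have independent blocks, each with density
$$\Big\{1-n^{-1/2}\sum_{t\ne s}a_{t-s}\alpha_1(x_t)\alpha_2(x_s)\Big\}\prod_tu(x_t).$$
This is a probability density for large $n$, because $\alpha_1$ and $\alpha_2$ are bounded and centered. Take both arrays independent of the innovations, and put $\mathbf X=(Z_t+\xi_t-\bar\xi)_{t\in\Lambda^+}$ and $\widetilde{\mathbf X}=(Z_t+\widetilde\xi_t-\bar\xi)_{t\in\Lambda^+}$. A block of $\widetilde{\mathbf X}$ has density
$$\Big\{1-n^{-1/2}\sum_{t\ne s}a_{t-s}f_1(x_t)f_2(x_s)\Big\}\prod_tf(x_t).$$

We compare it with a block of $(I+A')^{-1}\mathbf X$. By Step 3 and $a_0=0$, the squared $L^2$ distance between the two root densities is
$$\frac1{4n}E\Big[\sum_{t\ne s}a_{t-s}\{\ell(X_t)X_s-f_1(X_t)f_2(X_s)\}\Big]^2+o(n^{-1}).$$
Terms with different index sets are again orthogonal. By (17) and (18), the display is at most $Cq^d\eta/n+o(n^{-1})$. Squared Hellinger distance is subadditive over the $|\Lambda^+|/q^d$ independent blocks, so
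$$\operatorname{TV}\{\widetilde{\mathbf X},(I+A')^{-1}\mathbf X\}\le C\eta^{1/2}+o(1).$$
Now multiply both vectors by $I+A$, and apply (19) and (20) with $B=(I+A')(I+A)^{-1}$. This gives

$$\operatorname{TV}\{(I+A)\widetilde{\mathbf X},\mathbf X\}\le C\eta^{1/2}+o(1).\tag{21}$$

*Step 5: the two trends.* Fix $0<L_3<L-\|\psi\|_1L_2$. Let $\vartheta_t$, $t\in\Lambda$, be uniform on $[-L_3,L_3]$, independent of each other and of everything else. Define
$$\mu_t^0=\sum_{s\in\Lambda^+}\psi_{t-s}\xi_s+\vartheta_t,\qquad\mu_t^1=\sum_{s\in\Lambda^+}\psi_{t-s}\big[\widetilde\xi_s+\{A(\widetilde\xi-\bar\xi)\}_s\big]+\vartheta_t.$$
Both are bounded by $\|\psi\|_1L_2(1+2\|a^{(n)}\|_1)+L_3$, which is less than $L$ for large $n$.

Under $(\psi,\mu^0)$, the data are
$$y_t=\sum_{s\in\Lambda^+}\psi_{t-s}(X_s+\bar\xi)+\sum_{s\notin\Lambda^+}\psi_{t-s}Z_s+\vartheta_t.$$
Under $(\psi^{(n)},\mu^1)$, they are given by the same expression with $(I+A)\widetilde{\mathbf X}$ in place of $\mathbf X$, plus the remainder
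$$\mathcal R_t=\sum_{(s,s')\notin\Lambda^+\times\Lambda^+}\psi_{t-s}a^{(n)}_{s-s'}Z_{s'}.$$
Every term of the remainder has $|t-s|+|s-s'|\ge N^{3/4}$. Therefore
$$\sum_{t\in\Lambda}E|\mathcal R_t|\le nN^{-3d/4}\|\psi\|_*\|a^{(n)}\|_*=O(n^{-1/4}).$$

Conditioning on everything except $\vartheta$ shows that deleting the remainder changes the law of the data by at most $\sum_tE|\mathcal R_t|/(2L_3)$ in total variation. The variables $\vartheta_t$ and $Z_s$, $s\notin\Lambda^+$, are independent of $\mathbf X$ and $\widetilde{\mathbf X}$. By (21), the two laws of the data are thus within $C\eta^{1/2}+o(1)$ in total variation. Letting $\eta$ tend to zero sufficiently slowly with $n$ completes the proof. ∎

## REFERENCES

[1] Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

[2] Bliznyuk, N., Carroll, R. J., Genton, M. G., and Wang, Y. (2012). Variogram estimation in the presence of trend, *Statistics and Its Interface* **5**, 159–168.

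[3] Boas, R. P. (1954). *Entire Functions*. New York: Academic Press.

[4] Bonhomme, S., Jochmans, K., and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models, arXiv:2412.10304.

[5] Cai, T. T., Levine, M., and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design, *Journal of Multivariate Analysis* **100**, 126–136.

[6] Chan, K. W. (2022). Optimal difference-based variance estimators in time series: A general framework, *The Annals of Statistics* **50**, 1376–1400.

[7] Cressie, N. (1993). *Statistics for Spatial Data*. New York: John Wiley & Sons.

[8] Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach, arXiv:2609.08783.

[9] Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals, *The Annals of Statistics* **50**, 303–323.

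[10] Giannakis, G. B. (1987). Cumulants: A powerful tool in signal processing, *Proceedings of the IEEE* **75**, 1333–1334.

[11] Hall, P. and Van Keilegom, I. (2003). Using difference-based methods for inference in nonparametric regression with time series errors, *Journal of the Royal Statistical Society, Series B* **65**, 443–456.

[12] Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Berlin: Springer.

[13] Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation, arXiv:2507.02275.

[14] Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution, *Journal of the Optical Society of America A* **4**, 180–188.

[15] Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes, *The Annals of Statistics* **10**, 1195–1208.

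[16] Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations, *Proceedings of the 35th International Conference on Machine Learning*.

[17] Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss, *Mathematische Zeitschrift* **44**, 612–618.

[18] Matias, C. (2002). Semiparametric deconvolution with unknown noise variance, *ESAIM: Probability and Statistics* **6**, 271–292.

[19] Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error, *Econometrica* **18**, 375–389.

[20] Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: A difference-based approach, *Scandinavian Journal of Statistics* **44**, 346–368.

[21] Yap, L. (2026). Variance estimation with dependence and heterogeneous means, arXiv:2603.11497.

[22] Yeredor, A. (2000). Blind source separation via the second characteristic function, *Signal Processing* **80**, 897–902.
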